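# ANOVA TESTS FOR HIGH DIMENSIONAL GAUSSIAN MEANS WHEN THE ORDER OF THE POPULATIONS IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

The thresholding ANOVA test of Chen, Li and Zhong (2019) looks for sparse and faint differences between adjacent populations, and so presumes that the populations are listed in the right order. This paper determines the cost of not knowing that order. We consider $m=p^{\alpha+o(1)}$ Gaussian populations of dimension $p$, where $0<\alpha<1$. They have equal sample sizes and a known common bandable precision matrix with an asymptotically constant diagonal. In some unknown order, adjacent means differ in about $p^{1-\beta}$ entries altogether, with random positions, random signs and a common magnitude. We obtain the detection boundary, with its exact constant, for every $\beta\in(0,1)$ except $(1-\alpha)/2$ and $1-\alpha$. These two points separate three phases. The first is governed by the top eigenvalue of the Brownian bridge, the second by a rescaled Ingster–Donoho–Jin curve, and the third by the differences in the central 56% of the ordering. One test attains all three boundaries without knowledge of the sparsity or the signal strength. It requires exhaustive search.

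*Key words and phrases.* ANOVA, data transformation, detection boundary, seriation, sparse signals, thresholding.

## 1. Introduction

High dimensional measurements are often collected from many populations that represent successive stages of one process, such as cell differentiation or the progression of a disease. Few variables change from one stage to the next, but the changes accumulate. The order of the stages may be unknown. Before estimating it, one needs to know whether the populations differ at all.

Suppose that $m$ independent samples of size $n$ are drawn from $N_p(\mu_i,\Sigma)$, $i=1,\dots,m$. The hypothesis of interest is
$$H_0:\mu_1=\cdots=\mu_m. \tag{1.1}$$

For one Gaussian vector with independent components, Ingster (1997) found the boundary at which a sparse mean becomes detectable, and Donoho and Jin (2004) attained it by higher criticism. Hall and Jin (2010) showed that transforming correlated data by $\Omega=\Sigma^{-1}$ lowers the boundary. Zhong, Chen and Xu (2013) developed multi-level thresholding under dependence, and Cai, Liu and Xia (2014) used the transformation in a two-sample test.

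Chen, Li and Zhong (2019) (CLZ) combined the two devices and extended them to (1.1) for fixed $m$. Their statistic is built from adjacent differences, and their alternative requires the vectors $\mu_{i+1}-\mu_i$ to be sparse. For the coordinates, their mixing condition asks only that a suitable ordering exist. For the populations, the ordering must be supplied. We ask what happens when it, too, is only known to exist.

Work on seriation studies the estimation of permuted structures; see Flammarion, Mao and Rigollet (2019) and Even, Giraud and Verzelen (2025). The closest testing results concern two hidden classes. For that model, Verzelen and Arias-Castro (2017) obtained minimax rates. Jin, Ke and Wang (2017) obtained the polynomial order of the boundary, with the same two breakpoints as ours. Exact constants are known for a hidden submatrix (Butucea and Ingster (2013)) and for sparse signals aligned in an observed ordering (Chan and Walther (2015), Xiang and Gao (2024)). In our problem the signal is not of rank one, since different coordinates divide the populations at different places.

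We derive the exact detection boundary in three phases, including the effect of dependence among the coordinates. To our knowledge it is the first sharp boundary for ANOVA with a hidden ordering. When $1/2<\beta<1-\alpha$, ignorance of which of the $m!$ orderings is correct costs only an explicit constant factor. When $\beta>\max(1/2,1-\alpha)$, it costs a power of $p$.

Section 2 gives the model and the boundary for an Oracle who knows the ordering. Section 3 introduces three tests that do not use the ordering. Section 4 states the detection boundary, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Adjacent differences under sparsity

Let $Y=\sqrt n(\bar X_1,\dots,\bar X_m)$ be the $p\times m$ matrix of scaled sample means. It is sufficient when $\Sigma$ is known, and $n\ge1$ is arbitrary. Let $\sigma(i)$ be the rank of population $i$ in the true ordering. Under the alternative,
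$$\sqrt n\,\{\mu_{\sigma^{-1}(l+1)}-\mu_{\sigma^{-1}(l)}\}=\delta\,(\xi_{1l},\dots,\xi_{pl})^T,\qquad l=1,\dots,m-1. \tag{2.1}$$
The $\xi_{kl}$ are independent. Each equals $1$ or $-1$ with probability $\varepsilon/2$ apiece and is zero otherwise, where $\varepsilon=p^{-\beta}/(m-1)$ and $\beta\in(0,1)$. This is a version of condition (C5′) of CLZ. A nonzero $\xi_{kl}$ is called a *jump* in row $k$ at gap $l$. The expected number of jumps and the signal strength are
$$K=p^{1-\beta},\qquad \Delta=m\delta^2 .$$
Thus $\Delta$ is the total sample size times the square of a nonzero difference.

Define the $m\times(m-1)$ matrix $B$ by $B_{jl}=I(j>l)-(1-l/m)$. Let $B_\sigma$ have row $\sigma(i)$ of $B$ as its $i$th row. Then (2.1) says that
$$Y=\mu\mathbf 1^T+\Theta+\mathcal E,\qquad \Theta=\delta\,\xi B_\sigma^T,$$
where $\mu$ is a nuisance vector and $\mathcal E$ has independent $N(0,\Sigma)$ columns. With $\Gamma(u,v)=\min(u,v)-uv$, the Brownian bridge covariance,
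$$(B^TB)_{ll'}=m\,\Gamma(l/m,l'/m).$$
This matrix is the inverse of the tridiagonal matrix with entries $-1,2,-1$. Its eigenvalues are
$$\lambda_l=\{4\sin^2(\pi l/2m)\}^{-1}\le m^2/(4l^2),\qquad\text{and}\quad \lambda_1\sim m^2/\pi^2\ \text{ as } m\to\infty. \tag{2.2}$$

The *risk* of a test is its type I error plus its type II error. The latter is averaged over $\xi$ and maximized over $\sigma$, and both are maximized over $\mu$. We assume the following as $p\to\infty$.

(C1): $m$ is even and $\log m/\log p\to\alpha\in[0,1)$.

(C2): $\Omega=(\omega_{kk'})$ is known, its eigenvalues lie in $[c_0,c_0^{-1}]$, and $|\omega_{kk'}|\le C(1+|k-k'|)^{-1-\nu}$, for positive constants $c_0$, $C$ and $\nu$.

(C3): $\max_k\omega_{kk}\to\omega$, $\ p^{-1}\operatorname{tr}\Omega\to\omega$ and $(p^{-1}\operatorname{tr}\Omega^2)^{1/2}\to\omega_2$.

The bounds in (C2) hold when $\Sigma$ is in the bandable class of CLZ (Jaffard (1990)). Condition (C3) then holds if $\Sigma$ is the covariance of a fixed stationary sequence. For the model $\Sigma=(0.4^{|k-k'|})$ simulated by CLZ, $\omega\approx1.38$ and $\omega_2\approx1.54$.

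For a unit vector $v\perp\mathbf 1$, put
$$Z_k(v)=(\Omega Yv)_k/\sqrt{\omega_{kk}}.$$
With known $\Omega$, the transformed statistic of CLZ thresholds these variables for $v$ proportional to the columns of $B$. If $\sigma$ is uniformly random, a fixed $v$ captures on average a fraction $1/(m-1)$ of the squared length of any column of $B_\sigma$. A random listing therefore dilutes the signal by a factor $m-1$.

As a benchmark, consider an Oracle who knows $\sigma$. Let
$$\varrho(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le3/4,\\ (1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}$$

**PROPOSITION 1.** *Assume* (C1)–(C3), $1/2<\beta<1$ *and* $\Delta=8r\omega^{-1}\log p$, *and let $\sigma$ be known. If $r>\varrho(\beta)$, some test has risk tending to $0$. If $r<\varrho(\beta)$, the minimal risk tends to $1$.*

In the present setting, the two bounds in Theorem 5(a) of CLZ differ by a factor of at least $m^2/\{4(m-1)\}$. Proposition 1 gives the exact constant and allows $m$ to grow.

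## 3. Order-free tests with data transformation

The following tests are invariant under relabelling of the populations and under a common shift. Let $\tau=\lceil\log p\rceil$, and let $Q$ be an $m\times(m-1)$ matrix with orthonormal columns orthogonal to $\mathbf 1$.

The *spectral test* uses
$$W=\frac{Q^TY^T\Omega^2YQ-\operatorname{tr}(\Omega)I}{\sqrt{m\operatorname{tr}\Omega^2}}$$
and rejects $H_0$ if
$$\lambda_{\max}(W)>2+1/\log p. \tag{3.1}$$

The *thresholding test* carries out a multi-level two-sample test for every division of the populations into two halves. With $\bar\Phi$ the standard normal survival function, let
$$N(v,s)=\sum_{k=1}^pI\{Z_k(v)^2>2s\log p\},\qquad N_0(s)=2p\,\bar\Phi(\sqrt{2s\log p}).$$
Let $q\le c_0^{-2}$ be the largest eigenvalue of the correlation matrix of $\Omega$. The test rejects if
$$N(v,s)>N_0(s)+\sqrt{2qyN_0(s)}+qy,\qquad y=m+\log p, \tag{3.2}$$
for some $s\in\{1/\tau,2/\tau,\dots,1\}$ and some $v\in\{\pm m^{-1/2}\}^m$ with $v\perp\mathbf 1$.

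The *scan test* searches over the jumps. A *pattern* is a $p\times(m-1)$ matrix $x$ with entries in $\{0,\pm1\}$. Put $\tilde Y=\Omega^{1/2}YQ$ and
$$A_x=m^{-1}\Omega^{1/2}xB^TBx^T\Omega^{1/2},\qquad T_x=\frac{\operatorname{tr}(\tilde Y^TA_x\tilde Y)-(m-1)\operatorname{tr}A_x}{\|A_x\|_F}.$$
Let $\mathcal X_d$ contain the patterns with $d$ jumps in distinct rows, all at gaps in the grid $\{\lceil j(m-1)/\tau\rceil:1\le j\le\tau\}$. The test rejects if, for some $1\le d\le p$ and $x\in\mathcal X_d$,
$$T_x>2\sqrt{my_d}+2y_d,\qquad y_d=d\log(2e\tau p/d)+2\log p. \tag{3.3}$$

**THEOREM 1.** *Assume* (C1)–(C3). *The sizes of the tests* (3.2) *and* (3.3) *tend to $0$. If $\alpha>0$, so does the size of* (3.1).

## 4. Detection boundary

Define
$$\gamma(z)=\frac1{48}\Big(3z-4z^2+2z^3-\frac45z^4+\frac13z^5\Big).$$
Its maximum on $[0,1]$ is $\gamma_*\approx0.01493$, attained at $z_*\approx0.561$. Let
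$$\Delta^*=\begin{cases}\dfrac{\pi^2}{\omega_2}\,\dfrac{\sqrt{pm}}{K}, & 0<\beta<\dfrac{1-\alpha}2\quad\text{(Phase I)},\\[3mm] \dfrac{8(1-\alpha)}{\omega}\,\varrho\Big(\dfrac{\beta}{1-\alpha}\Big)\log p, & \dfrac{1-\alpha}2<\beta<1-\alpha\quad\text{(Phase II)},\\[3mm] \dfrac2\omega\sqrt{\dfrac{\beta\, m\log p}{\gamma_*K}}, & 1-\alpha<\beta<1\quad\text{(Phase III)}.\end{cases} \tag{4.1}$$

**THEOREM 2.** *Assume* (C1)–(C3) *with $\alpha>0$, and let $\beta$ lie in one of the three phases. If $\Delta=t\Delta^*$ for a fixed $t>1$, the test that rejects when any of* (3.1)–(3.3) *does has risk tending to $0$.*

**THEOREM 3.** *Under the same conditions, let $\Delta=t\Delta^*$ for a fixed $t\in(0,1)$. The minimal risk over all tests stays bounded away from $0$ in Phase I, and tends to $1$ in Phases II and III.*

For $\alpha=0$, the Phase II conclusions of both theorems remain true with the test (3.2) alone. Hence the ordering has no effect on the boundary when $m=p^{o(1)}$ and $\beta>1/2$.

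Phase I is the range in which the number of jumps exceeds the square root of the number of adjacent differences. The spectral test has a transition of the kind found by Baik, Ben Arous and Péché (2005). Theorem 3 shows that no use of the permutation structure yields a consistent test below it. The gain from dependence here is $\omega_2$, which is at least the gain $\omega$ of the other two phases.

The curve in Phase II was found by Chan and Walther (2015), who scan exponentially many locations in an observed sequence. Here it marks the signal strength at which the Oracle's Kullback–Leibler information reaches order $m$. On the scale of Proposition 1, the boundary is $r=\beta-1/2+\alpha/2$ for $1/2<\beta\le3(1-\alpha)/4$. For example, with $\alpha=0.2$ and $\beta=0.6$, not knowing the ordering doubles the required sample size.

In Phase III there are fewer jumps than populations. Each jump adds about $\beta\log p$ to the logarithm of the size of the search, but a jump near either end of the ordering contributes little signal. The best balance uses the central fraction $z_*$ of the gaps. Using every gap would replace $\gamma_*$ by $\gamma(1)=1/90$ and miss the boundary.

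## 5. Discussion

Thresholding after transformation by the precision matrix remains optimal without the ordering in Phase II, provided it is applied to every balanced division of the populations. In the other phases the boundary is attained by quadratic statistics of the same transformed data.

The tests (3.2) and (3.3) take exponential time, and we do not know how much of (4.1) is attainable in polynomial time. Theorem 3 applies a fortiori when $\Sigma$ is unknown. Theorem 2 has not been proved for an estimated $\Omega$, unequal covariances or non-Gaussian data, all of which CLZ allow for fixed $m$. The two breakpoints and the case $\alpha\ge1$ are also left open.

## APPENDIX: TECHNICAL DETAILS

We take $\mu=0$ throughout. This loses nothing for the invariant tests and is legitimate for lower bounds. The laws of $Y$ under $H_0$ and (2.1) are $P_0$ and $P_\sigma$. Constants $C$ may change from line to line.

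### A.1. Preliminaries

Identify a pattern $x$ with its set of jumps, and write $|x|$ for their number. A jump $a$ has row $k_a$, gap $l_a$ and location $u_a=l_a/m$. Link two jumps if their rows differ by at most $2\tau$, and call the connected components *clusters*. A jump is *isolated* if it forms a cluster by itself.

**LEMMA 1.** *There are sets $\Xi$ of patterns, invariant under changes of signs, with $P(\xi\in\Xi)\to1$, such that the following hold uniformly over $\xi\in\Xi$.*

(i) *$|\xi|\sim K$, and the empirical distribution function of the gaps is uniformly within $o(1)$ of that of the uniform law on $\{1,\dots,m-1\}$.*

(ii) *No cluster has more than $J_0=\lceil1/\beta\rceil$ jumps.*

(iii) *All but $o(K)$ jumps are isolated, and $\sum_a|\omega_{k_ak_a}-\omega|+\sum_{a\ne b}|\omega_{k_ak_b}|=o(K)$.*

*Proof.* Part (i) is the law of large numbers. If (ii) fails, some $2\tau J_0+1$ consecutive rows contain $J_0+1$ jumps. This has probability $O\{p(\tau p^{-\beta})^{J_0+1}\}=o(1)$. The three quantities in (iii) have means $O(\tau Kp^{-\beta})$, $o(K)$ and $O(Kp^{-\beta})$ by (C2) and (C3), so Markov's inequality applies. ∎

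Let $\theta_x(j)$ be the $j$th column of $xB^T$, so that $\sum_j\theta_x(j)=0$. Put
$$F_{xx'}(j,j')=\theta_x(j)^T\Omega\,\theta_{x'}(j').$$
Writing $\langle\cdot\rangle$ for the average over $j,j'\in\{1,\dots,m\}$, we have $\langle F_{xx'}\rangle=0$ and $\langle F_{xx'}^2\rangle=\operatorname{tr}(A_xA_{x'})$.

For $x,x'\subset\xi\in\Xi$, part (iii) gives $F_{xx'}(j,j')=\omega\sum_{a\in x\cap x'}B_{jl_a}B_{j'l_a}+o(K)$ uniformly. Hence
$$\operatorname{tr}(A_xA_{x'})=\omega^2\sum_{a,b\in x\cap x'}\Gamma(u_a,u_b)^2+o(K^2). \tag{A.1}$$
Since $\Gamma$ is Lipschitz, (A.1) persists if isolated jumps of $x$ are moved within their rows by $o(m)$ gaps, with $x\cap x'$ taken before the move.

**LEMMA 2.** *If $S\subset[0,1]$ has measure $z$, then $\int_S\int_S\Gamma^2\le z\gamma(z)$, with equality for the interval centered at $1/2$. Consequently, if $m\to\infty$, then uniformly over $x\subset\xi\in\Xi$,*
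$$\|A_x\|_F^2\le\omega^2\gamma_*K|x|+o(K^2). \tag{A.2}$$

*Proof.* Since $\Gamma=\min\{u(1-v),v(1-u)\}$, each set $\{\Gamma\ge c\}$ with $c>0$ is closed, convex and symmetric about $(1/2,1/2)$. It is therefore a countable intersection of symmetric strips.

Brascamp, Lieb and Luttinger (1974) proved that the integral of a product of nonnegative functions of linear forms does not decrease when each function is replaced by its symmetric decreasing rearrangement. Thus the area of $(S\times S)\cap\{\Gamma\ge c\}$ is largest for the centered interval. Integrating against $2c\,dc$ gives the same conclusion for $\int_S\int_S\Gamma^2$. For that interval the integral is
$$\frac1{96}\int_{-z}^z(1-w)^2\{(1+w)^3-(1-z)^3\}\,dw=z\gamma(z).$$

For (A.2), number the jumps by location, so that $u_a=a/|\xi|+o(1)$ by (i). Apply (A.1), and take $S$ to be the union of the intervals $((a-1)/|\xi|,a/|\xi|]$ over $a\in x$. ∎

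Finally, let $R=\xi^T\Omega^2\xi-\varepsilon\operatorname{tr}(\Omega^2)I$. By (C2), its off-diagonal entries have mean absolute value $O(\varepsilon^2p)$. Its diagonal entries have mean zero and variance $O(\varepsilon p)$. So $E\sum|R_{ll'}|\le C(Kp^{-\beta}+\sqrt{mK})$. In Phase I there is therefore a $\zeta>0$ such that, with probability tending to one,
$$\sum_{l,l'}|R_{ll'}|\le Kp^{-\zeta}. \tag{A.3}$$

### A.2. Proof of Theorem 1

*The thresholding test.* Suppose a Gaussian vector has unit variances and covariance at most $qI$. Theorem 1 of Chen, Dafnis and Paouris (2015) gives $E\prod f_k(Z_k)\le\prod\{Ef_k(Z_k)^q\}^{1/q}$ for nonnegative $f_k$. For any fixed mean matrix, $N=N(v,s)$ therefore satisfies $Ee^{hN}\le\exp\{(e^{qh}-1)EN/q\}$ for all real $h$. The Poisson Chernoff bounds yield
$$P\{N>EN+\sqrt{2qyEN}+qy\}\le e^{-y},\qquad P\{N<EN-\sqrt{2qyEN}\}\le e^{-y}. \tag{A.4}$$
The size of (3.2) is thus at most $2^m\tau e^{-m}/p$.

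*The scan test.* Under $H_0$, $T_x=\sum c_i(g_i^2-1)$ with independent standard normal $g_i$, $0\le c_i\le1$ and $\sum c_i^2=m-1$. Lemma 1 of Laurent and Massart (2000) gives $P(T_x>2\sqrt{my}+2y)\le e^{-y}$. Since $|\mathcal X_d|\le(2e\tau p/d)^d$, the size is at most $1/p$.

*The spectral test.* Let $G=\Omega^{1/2}\mathcal EQ$, a standard Gaussian matrix, and let $W_0$ be $W$ computed from $\mathcal E$. For unit vectors $w,v$ and $u=\Omega^{1/2}w$, compare $u^TGv$ with $u^Tg+\|u\|v^Tg'$, where $g,g'$ are independent standard Gaussian vectors. The increment variance of the second process exceeds that of the first by
$$(\|u\|-\|u'\|)^2+2(\|u\|\|u'\|-u^Tu')(1-v^Tv')\ge0.$$
Put $\rho=\|\Omega^{1/2}g\|$ and $w_0=\Omega^{1/2}g/\rho$. Then $u^Tg=\rho(1-\|w-w_0\|^2/2)$, so the supremum of the second process is at most
$$\rho+\|g'\|\,\|\Omega^{1/2}w_0\|+\|\Omega\|\,\|g'\|^2/(2\rho).$$
The Sudakov–Fernique inequality and Gaussian concentration give
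$$\|\Omega^{1/2}G\|\le\sqrt{\operatorname{tr}\Omega}+\sqrt{m\operatorname{tr}\Omega^2/\operatorname{tr}\Omega}+O(m/\sqrt p)+O_p(1).$$
Squaring,
$$\lambda_{\max}(W_0)\le2+O_p(\sqrt{m/p}+m^{-1/2}). \tag{A.5}$$
The error is $o_p(1/\log p)$ when $0<\alpha<1$. ∎

### A.3. Proof of Theorem 2

By Theorem 1, it suffices to find in each phase one test with power tending to one. By invariance, take $\sigma$ to be the identity.

*Phase I.* Let $v$ be a leading unit eigenvector of $BB^T$, and let $w=B^Tv$. Then $v\perp\mathbf 1$, $\|w\|^2=\lambda_1$ and $w_l^2\le m/4$. On (A.3),
$$\|\Omega\Theta v\|^2=\delta^2\{\varepsilon\lambda_1\operatorname{tr}\Omega^2+O(mKp^{-\zeta})\}\sim t\sqrt{m\operatorname{tr}\Omega^2}.$$
The cross term $Q^T\Theta^T\Omega^{3/2}G$ has expected squared Frobenius norm $O(mK\Delta)=o(pm)$. Fix $t'\in(1,t)$. With probability tending to one,
$$W\succeq W_0+t'v_1v_1^T-o(1)I$$
for a unit vector $v_1$ independent of $W_0$.

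We use the resolvent argument of Benaych-Georges and Nadakuditi (2011). As $m\to\infty$ and $m/p\to0$, the spectral distribution of $W_0$ converges to the semicircle law on $[-2,2]$ (Wang and Paul (2014)). The law of $W_0$ is orthogonally invariant. Together with (A.5), this gives, for $z>2$,
$$v_1^T(zI-W_0)^{-1}v_1\to(z-\sqrt{z^2-4})/2\quad\text{in probability}.$$
For $z$ close to $2$ the limit exceeds $1/t'$. Then $W_0+t'v_1v_1^T$ has an eigenvalue above $z$, and (3.1) rejects with probability tending to one.

*Phase II, including $\alpha=0$.* Write $\bar\alpha=1-\alpha$ and $\Delta=8r\omega^{-1}\log p$. Choose $r'$ with $\bar\alpha\varrho(\beta/\bar\alpha)<r'<\min(r,\bar\alpha)$, and let $s=\min(4r',\bar\alpha)$. Then
$$1-\beta-(\sqrt s-\sqrt{r'})^2>(1+\alpha-s)/2\ge\alpha. \tag{A.6}$$
Indeed, the first inequality reads $r'>\beta-\bar\alpha/2$ if $4r'\le\bar\alpha$, and $\sqrt{r'}>\sqrt{\bar\alpha}-\sqrt{\bar\alpha-\beta}$ otherwise. Each follows from the definition of $\varrho$. Replacing $s$ by the nearest grid point changes the exponents by $o(1)$.

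Fix $\xi\in\Xi$, and let $v$ contrast the last $m/2$ populations with the first $m/2$. Then
$$E\{Z_k(v)\mid\xi\}=\sqrt{\Delta/\omega_{kk}}\sum_{a\in\xi}\xi_{k_al_a}\,\omega_{kk_a}\min(u_a,1-u_a).$$
For small $\eta>0$, Lemma 1 provides at least $\eta K/2$ isolated jumps with $|u_a-1/2|\le\eta$ and $\omega_{k_ak_a}\ge\omega-\eta$. In the row of such a jump, all other jumps contribute $O(\tau^{-\nu}\sqrt\Delta)$. The mean there is thus at least $\sqrt{2r'\log p}$ in absolute value if $\eta$ is small enough. In every other row, a shift can only increase the probability of exceeding the threshold. Hence
$$N_1:=E\{N(v,s)\mid\xi\}-N_0(s)\ge p^{1-\beta-(\sqrt s-\sqrt{r'})^2-o(1)}.$$
Since $N_0(s)=p^{1-s+o(1)}$ and $y=p^{\alpha+o(1)}$, (A.6) shows that $N_1/\{\sqrt{yN_0(s)}+y\}\to\infty$. The second bound in (A.4) shows that (3.2) rejects with probability tending to one.

If $\sigma$ is known, use this single $v$ with $y=\log p$. The same argument, with $\alpha$ replaced by $0$, proves the first assertion of Proposition 1.

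*Phase III.* Fix $\xi\in\Xi$. Form $x$ from the isolated jumps with $|u_a-1/2|\le z_*/2$, moving each to the nearest grid gap. Then $x\in\mathcal X_d$ with $d\sim z_*K$, and $y_d\sim z_*\beta K\log p=o(m)$. By (A.1) and Lemma 2, both $\|A_x\|_F^2$ and $\operatorname{tr}(A_xA_\xi)$ are asymptotic to $\omega^2z_*\gamma_*K^2$. Therefore
$$E(T_x\mid\xi)=\frac{\Delta\operatorname{tr}(A_xA_\xi)}{\|A_x\|_F}\sim2t\sqrt{my_d},\qquad \operatorname{Var}(T_x\mid\xi)\le2m+4\Delta\|A_\xi\|_F=O(m).$$
Chebyshev's inequality shows that (3.3) rejects with probability tending to one. ∎

### A.4. Proof of Theorem 3 in Phase II

The first step bounds the Oracle's information. Dependence is handled by revealing all rows of the signal but one.

**LEMMA 3.** *If $\Delta=8r\omega^{-1}\log p$ and $0\le h\le1$, then*
$$\mathrm{KL}(P_\sigma\|P_0)\le p^{\,1-(1+h)\beta+h(1+h)r+o(1)}.$$

*Proof.* For independent vectors $X$ and $g\sim N(0,I)$, the identity of Guo, Shamai and Verdú (2005) gives
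$$\mathrm{KL}(P_{X+g}\|P_g)=\frac12\int_0^1E\|E(X\mid\sqrt uX+g)\|^2du\le\frac12E\|E(X\mid X+g)\|^2.$$
Apply this to $X=\Omega^{1/2}\Theta$, and let $\Theta_k$ be the $k$th row of $\Theta$. By Jensen's inequality,
$$\mathrm{KL}(P_\sigma\|P_0)\le C\sum_kE\|E(\Theta_k\mid Y,\ \Theta_{k'}:k'\ne k)\|^2.$$
The rows of $\Theta$ are independent. Given the other rows, $Y$ reduces by sufficiency to $Y'=\omega_{kk}^{1/2}\Theta_k+g$.

Let $J$ be the number of jumps in row $k$. We have $\|\Theta_k\|\le J\sqrt\Delta/2$ and $E\{J^2I(J\ge2)\}\le2p^{-2\beta}$. The $k$th term is thus at most
$$C\Delta\,[E\{P(J=1\mid Y')^2\}+p^{-2\beta}].$$
Let $\ell$ be the likelihood ratio of $Y'$ under $J=1$ against $J=0$, and let $E_0$ denote expectation under the latter. Then $P(J=1\mid Y')\le\min(1,2p^{-\beta}\ell)\le(2p^{-\beta}\ell)^h$. Hence
$$E\{P(J=1\mid Y')^2\}=P(J=1)\,E_0\{\ell\,P(J=1\mid Y')\}\le2p^{-(1+h)\beta}E_0\ell^{1+h}.$$
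Convexity gives $E_0\ell^{1+h}\le\exp\{h(1+h)\omega_{kk}\Delta/8\}$. Sum over $k$ and use (C3). ∎

Let $w=(1-\beta/\bar\alpha)^{1/2}$ and $h=\min\{1,w/(1-w)\}$. Substitution shows that the exponent in Lemma 3 is less than $\alpha$ exactly when $r<\bar\alpha\varrho(\beta/\bar\alpha)$. Making this choice with $\alpha$ replaced by $0$ gives $\mathrm{KL}\to0$ for $r<\varrho(\beta)$. By Pinsker's inequality, this completes Proposition 1 and the case $\alpha=0$.

Now let $\alpha>0$. Let $L_{\xi,\sigma}$ be the likelihood ratio for fixed $\xi$ and $\sigma$, and put $L_\sigma=E_\xi\{L_{\xi,\sigma}I(\xi\in\Xi)\}$. For independent uniform permutations $\sigma,\sigma'$, define
$$D=m^{-1}B_\sigma^TB_{\sigma'},\qquad |D|_\infty=\max_{l,l'}|D_{ll'}|\le1/4.$$
Then $E_0L_{\xi,\sigma}L_{\xi',\sigma'}=\exp\{\Delta\operatorname{tr}(\xi'^T\Omega\xi D)\}$. For $\xi\in\Xi$, the entries of $\Omega\xi D$ are $O(|D|_\infty)$. Drop the restriction on $\xi'$, and average over it using $1+\varepsilon(\cosh z-1)\le e^{\varepsilon(\cosh z-1)}$. Whenever $\Delta|D|_\infty=o(1)$, this gives
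$$E_0L_\sigma L_{\sigma'}\le\max_{\xi\in\Xi}\exp\big[\{1+o(1)\}\,\varepsilon\Delta^2\|\Omega\xi D\|_F^2/2\big]. \tag{A.7}$$

Each $mD_{ll'}$ is a centered hypergeometric variable. Hence $P(|D|_\infty>z)\le2m^2e^{-2mz^2}$ (Hoeffding (1963)), and $Ee^{m|D|_\infty^2}\le1+2m^2$. By Jensen's inequality, for all fixed $C,\zeta>0$,
$$E\exp(Cp^{-\zeta}m|D|_\infty^2)\to1. \tag{A.8}$$

Since $1-2\beta<\alpha$, we can choose $\zeta>0$ so small that $y_0=mp^{-\zeta}$ satisfies
$$\mathrm{KL}(P_\sigma\|P_0)+1=o(y_0),\qquad \Delta^2p^{1-2\beta}=o(y_0).$$
Let $\tilde L=E_\sigma\{L_\sigma I(L_\sigma\le e^{y_0})\}$. The positive part of $\log(dP_\sigma/dP_0)$ has $P_\sigma$-mean at most $\mathrm{KL}+1$, and $L_\sigma\le dP_\sigma/dP_0$. Markov's inequality therefore gives $E_0\tilde L\to1$.

For the second moment, split according to whether $|D|_\infty\le\log^{-2}p$. On that event, (A.7) applies, and $\|\Omega\xi D\|_F^2\le CmK|D|_\infty^2$ bounds its exponent by $y_0|D|_\infty^2$. By (A.8), this part contributes at most $1+o(1)$. The other part contributes at most $2m^2\exp(y_0-2m/\log^4p)=o(1)$.

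Thus $\tilde L\to1$ in $L_2(P_0)$. Since $\tilde L$ is at most the likelihood ratio of the uniform mixture of the $P_\sigma$, every test has risk at least $E_0\min(1,\tilde L)\to1$. ∎

### A.5. Proof of Theorem 3 in Phase I

This phase needs a sharp exponential moment for the overlap of two random orderings.

**LEMMA 4.** *For $0<c<1$, $\ \limsup_{m\to\infty}E\exp\{c\pi^4\|D\|_F^2/(2m)\}<\infty$.*

*Proof.* We may take $\sigma'$ to be the identity and $\sigma$ to be the ranks of independent uniform variables $U_1,\dots,U_m$. With $B_i$ the $i$th row of $B$, let
$$V(u)=\sum_i\{I(U_i>u)-(1-u)\}B_i,\qquad 0\le u\le1.$$
Between the $l$th and $(l+1)$th order statistics, $V(u)$ is $m$ times the $l$th row of $D$. It vanishes outside the range of the sample. The spacings are independent of $\sigma$, so
$$E\Big(\int_0^1\|V\|^2\,\Big|\,\sigma\Big)=\frac{m^2}{m+1}\|D\|_F^2.$$
By Jensen's inequality, it suffices to bound $E\exp\{c\pi^4\int\|V\|^2/(2m^2)\}$ for each $c<1$. In the basis $\sqrt2\sin(\pi ju)$, $j\ge1$, the coefficients of $V$ are
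$$V_j=-(\pi j)^{-1}\sum_i\sqrt2\cos(\pi jU_i)B_i.$$

The first Lebedev–Milin inequality (Duren (1983), Chapter 5), in its real form, states that
$$\log E\exp\Big\{\sum_ja_j\sqrt2\cos(\pi jU_1)\Big\}\le\frac12\sum_jja_j^2.$$
Applying it to each $U_i$ gives, for any vectors $g_1,\dots,g_J$,
$$E\exp\Big(\sum_{j\le J}g_j^TV_j\Big)\le\exp\Big\{\sum_{j\le J}\|Bg_j\|^2/(2\pi^2)\Big\}.$$
Fix $c'\in(c,1)$, and average over independent $g_j\sim N(0,c'\pi^4m^{-2}I)$. This yields
$$E\exp\Big\{\frac{c'\pi^4}{2m^2}\sum_{j\le J}\|V_j\|^2\Big\}\le\prod_l(1-c'\pi^2\lambda_l/m^2)^{-J/2}.$$
By (2.2), the right side is bounded for fixed $J$ and large $m$.

The remainder $(V_j)_{j>J}$ is a sum of $m$ independent centered vectors in a Hilbert space, each of squared norm at most $b^2=2m/(\pi^2J)$. By Theorem 3.5 of Pinelis (1994), its norm exceeds $z$ with probability at most $2\exp\{-z^2/(2mb^2)\}$. So for any fixed $C$, $E\exp(Cm^{-2}\sum_{j>J}\|V_j\|^2)$ is bounded once $J$ is large. Hölder's inequality finishes the proof. ∎

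We now use the second moment method, as Perry et al. (2018) did for rank-one spikes. In the definition of $L_\sigma$, intersect $\Xi$ with the event (A.3). Since $\Delta\to0$, (A.7) holds for all $\sigma,\sigma'$ with the maximum over this smaller set. There,
$$\|\Omega\xi D\|_F^2\le\varepsilon\operatorname{tr}(\Omega^2)\|D\|_F^2+mKp^{-\zeta}|D|_\infty^2.$$
Substituting $\Delta=t\Delta^*$ gives
$$E_0L_\sigma L_{\sigma'}\le\exp\Big[\{t^2+o(1)\}\frac{\pi^4\|D\|_F^2}{2m}+Cp^{-\zeta}m|D|_\infty^2\Big].$$
Lemma 4, (A.8) and Hölder's inequality show that $E_0(E_\sigma L_\sigma)^2\le C$. Also $E_0E_\sigma L_\sigma\to1$. Every rejection region $\mathcal A$ therefore satisfies
$$E_\sigma P_\sigma(\mathcal A)\le\{CP_0(\mathcal A)\}^{1/2}+o(1),$$
so the risk is bounded away from zero. ∎

### A.6. Proof of Theorem 3 in Phase III

*Step 1: two reductions.* Set to zero the entries of $\Omega$ with $|k-k'|>\tau$, and add $C\tau^{-\nu}I$. For suitable $C$, the resulting matrix dominates $\Omega$ and satisfies (C2) and (C3) with the same $\omega$. The original data can be generated from data with this precision matrix by adding independent noise, a comparison used by Hall and Jin (2010). We may thus assume that $\Omega$ has bandwidth $\tau$.

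Put $\kappa=\delta^2K$. Then $\kappa\to0$, $m\kappa^2\asymp K\log p$ and
$$m\delta^4=4t^2\beta\log p/(\omega^2\gamma_*K). \tag{A.9}$$
Suppose $m$ laws have pairwise $\chi^2$ divergences at most $\chi$. Consider the uniform mixture of their permuted products. By Theorem 1.2 of Han and Niles-Weed (2024), its $\chi^2$ divergence from the $m$-fold product of their average is at most $(1+\chi)^{1+\chi}-1$.

For $\xi\in\Xi$, the laws $N(\delta\theta_\xi(j),\Sigma)$ have $\chi=O(\kappa)$. At a total variation cost of $o(1)$, we may therefore draw the columns $Y_i$ independently from their average. For a pattern $x$, the likelihood ratio is then $L_x=\prod_i\ell_x(Y_i)$, where
$$\ell_x(y)=m^{-1}\sum_j\exp\{\delta\theta_x(j)^T\Omega y-\delta^2F_{xx}(j,j)/2\}.$$
Note that $E_0\ell_x\ell_{x'}=\langle\exp(\delta^2F_{xx'})\rangle$. Let $\bar L=E_{\xi'}\{L_{\xi'}I(\xi'\in\Xi)\}$. It remains to show that $E_0\min(1,\bar L)\to1$.

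*Step 2: a moment bound.* For $x\subset\xi\in\Xi$, we have $\delta^2|F_{xx}|=O(\kappa)$ and $\langle F_{xx}\rangle=0$. Hence
$$E_0(\ell_x-1)^2=\delta^4\|A_x\|_F^2/2+O(\kappa^3).$$
The Ornstein–Uhlenbeck operator with correlation $3^{-1/2}$ is a contraction from $L_2$ to $L_4$ (Nelson (1973)). It maps $\ell_{\sqrt3x}-1$ to $\ell_x-1$, so $\|\ell_x-1\|_4=O(\kappa)$.

For fixed $h\in(0,1)$ and all $z\ge-1$,
$$(1+z)^{1+h}\le1+(1+h)z+h(1+h)z^2/2+C|z|^3.$$
With (A.2) and (A.9), this gives, uniformly in $x$,
$$\log E_0L_x^{1+h}\le h(1+h)t^2\beta|x|\log p+o(K\log p). \tag{A.10}$$
Fix $h$ with $(1+h)t^2<1$.

*Step 3: decomposition by overlap.* Fix the true pattern $\xi\in\Xi$, and write $E^\xi$ for expectation under $L_\xi\,dP_0$. A pattern $\xi'$ *touches* a cluster of $\xi$ if one of its jumps lies within $\tau$ rows of a jump of that cluster. Let $x(\xi')$ be the union of the touched clusters. Then
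$$\bar L=\sum_xM_x,\qquad M_x=E_{\xi'}[L_{\xi'}I\{\xi'\in\Xi,\ x(\xi')=x\}].$$
Distinct clusters have disjoint $\tau$-neighbourhoods. They are therefore touched independently, each with probability at most $\varepsilon_1=J_0(2\tau+1)p^{-\beta}$. If $x$ consists of $c(x)$ clusters, then
$$E_0M_x\le\varepsilon_1^{c(x)},\qquad c(x)\ge\max\{|x|/J_0,\ |x|-o(K)\}. \tag{A.11}$$

Under $P_0$, the rows of $\Omega Y$ that carry $\xi\setminus x$ are independent of those more than $\tau$ rows away from them. Both $L_x$ and $M_x$ are functions of the latter. Since $F_{x,\xi\setminus x}=0$, integrating the former out of $L_\xi$ leaves $L_x$. Thus, for nonnegative $f$,
$$E^\xi f(M_x)=E_0\{L_xf(M_x)\}. \tag{A.12}$$

*Step 4: three ranges of overlap.* Let $\eta>0$ be a small constant.

Suppose first that $|x|\ge\eta K$, and put $h'=h/(1+h)$. By (A.12), Hölder's inequality, (A.10) and (A.11),
$$E^\xi M_x^{h'}\le(E_0L_x^{1+h})^{1-h'}(E_0M_x)^{h'}\le\exp\big(h'\beta\log p\,[\{(1+h)t^2-1\}|x|+o(K)]\big).$$
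There are at most $4^K$ sets $x$, and $z\mapsto z^{h'}$ is subadditive. The sum of these $M_x$ therefore tends to zero in probability.

For the other two ranges, let $\xi'\in\Xi$ have $x(\xi')=x$. Then $F_{\xi\xi'}=F_{x\xi'}$ has average zero and is bounded by $C|x|$. Using $e^z\le1+z+z^2$ for $|z|\le1$,
$$E^\xi L_{\xi'}=\langle\exp(\delta^2F_{x\xi'})\rangle^m\le\exp(m\delta^4\langle F_{x\xi'}^2\rangle)\le p^{C|x|^2/K}. \tag{A.13}$$

By (A.11) and (A.13), the sum of $E^\xi M_x$ over $K/\log^2p<|x|<\eta K$ is at most
$$\sum_{c\ge K/(J_0\log^2p)}\big(2eKc^{-1}\,\varepsilon_1\,p^{C\eta J_0}\big)^c.$$
This tends to zero if $C\eta J_0<\beta$. The constant $C$ does not depend on $\eta$, so we fix such an $\eta$.

Finally, suppose that $|x|\le K/\log^2p$, and condition on the positions of the jumps of $\xi'$. Each $F_{x\xi'}(j,j')$ is then a Rademacher sum whose squared coefficients add up to at most $J_0\|\Omega\theta_x(j)\|^2\le C|x|$. Apply Jensen's inequality over $(j,j')$ and the sub-Gaussian bound for such sums. The average over the signs of $\exp(m\delta^4\langle F_{x\xi'}^2\rangle)$ is at most
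$$(1-Cm\delta^4|x|)^{-1/2}=1+O(1/\log p).$$
The sum of these $M_x$ therefore has mean at most $1+o(1)$.

*Step 5: conclusion.* Let $P_1$ be the joint law of $(\xi,Y)$ restricted to $\xi\in\Xi$. Its mass tends to one, and its $Y$-marginal is $\bar L\,dP_0$. Step 4 is uniform in $\xi$, so there are events $\mathcal G$ with $P_1(\mathcal G)\to1$ and $\int_{\mathcal G}\bar L\,dP_1\le1+o(1)$. Since $\int\bar L^{-1}dP_1\le1$,
$$\int_{\mathcal G}\frac{(\bar L-1)^2}{\bar L}\,dP_1=\int_{\mathcal G}(\bar L+\bar L^{-1}-2)\,dP_1=o(1).$$
Hence $\bar L\to1$ in $P_1$-measure, and $E_0\min(1,\bar L)=\int\min(1,\bar L^{-1})\,dP_1\to1$. ∎
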